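# On the limits of two-sided domain complementarity in smooth constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Domain Complementary Approximate Karush-Kuhn-Tucker (DCAKKT) condition of Prado, Santos and Simões couples the multipliers with the distance to the boundary of each satisfied constraint, and leaves the distance to the violated constraints free. This work investigates how far the coupling extends to the violated side. We ask that the norm of each constraint term in the Lagrangian gradient, multiplied by a gauge of the distance to the zero set of that constraint, tend to zero. No gauge makes this a necessary optimality condition: each gauge has a counterexample with two $C^\infty$ constraints in the plane, and another with two convex $C^\infty$ constraints in $\mathbb R^3$. With the linear gauge, the condition is necessary in the plane for convex or o-minimally definable constraints, and in every dimension if all constraints but one are quadratic or have nonzero gradient at the minimizer. For polynomial constraints of degree at most $d\ge6$ in $n\ge3$ variables, the critical exponent of a power gauge has order $d^{n-1}$, up to factors depending only on $n$. For convex polynomial constraints, with $d\ge 8$ and $n\ge3$, it has order $d$.

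**Keywords:** Sequential optimality conditions, domain complementarity, Łojasiewicz exponent, nonlinear programming.

**AMS Classification:** 90C46, 90C30, 14P10

# 1 Introduction

This work is concerned with the approximate multipliers that exist near a solution of

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)\le 0,\quad h(x)=0, \tag{1}
$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ of class $C^1$. No constraint qualification is assumed.

A local minimizer of (1) may violate the Karush-Kuhn-Tucker (KKT) conditions, but it is always a limit of points that satisfy them approximately [1]. The resulting sequential optimality conditions differ mainly in their treatment of complementarity. The Complementary Approximate KKT (CAKKT) condition [3] and its relatives [4, 15] multiply each multiplier by the value of its constraint. The strong approximate KKT condition [10] and the enhanced Fritz John conditions [5] impose sign restrictions. The condition of [2] is modelled on the iterates of the safeguarded augmented Lagrangian method.

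Building on [12], Prado, Santos and Simões [14] measured complementarity in the domain. In their DCAKKT condition, a satisfied inequality may carry a multiplier only if its zero set passes within $\epsilon_k$ of the iterate, and $\epsilon_k$ times the norm of the multipliers must vanish. They prove that DCAKKT holds at local minimizers and at feasible limit points of the augmented Lagrangian method.

Unlike CAKKT, this requirement is one-sided. The final section of [14] interprets it as a control of feasibility through distances, but a violated constraint whose multiplier has the right sign is exempt from any such control. It is therefore natural to ask whether the necessity and convergence theorems of [14] survive when that distance is also coupled with the multipliers, perhaps at a much weaker rate. To our knowledge, none of the conditions above addresses this question.

We formulate a weak version of this strengthening, called *two-sided DCAKKT* (TDCAKKT), with the rate described by a gauge such as $t^a$. The contributions are the following.

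- No gauge works for all $C^\infty$ problems in the plane, or for all convex $C^\infty$ problems in $\mathbb R^3$. Two constraints suffice for the counterexamples.
- These examples are minimal. The exponent $a=1$ works if at most one active constraint has zero gradient at the minimizer. It also works in the plane if the constraints are convex or definable in an o-minimal structure.
- For polynomial constraints of degree at most $d$, with $n\ge3$ fixed, the critical exponent grows like $d^{n-1}$ as $d\to\infty$. Under convexity it grows like $d$.

The closest earlier results are of two kinds. Fuzzy multiplier rules [6] evaluate each constraint gradient at its own point; our counterexamples exploit the fact that a sequential condition uses a single point. Effective Łojasiewicz inequalities [9, 13] compare a polynomial with the distance to its zeros. Their exponent can be as large as $2(d/2)^n$ [13, Example 1], so their direct use cannot give the order $d^{n-1}$. We gain a factor of order $d$ by showing that this extreme behavior can occur in descent directions only if a single constraint already certifies stationarity. Our lower bound borrows the chain of powers in [13, Example 1].

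The text is organized as follows. Section 2 defines the condition and proves a first necessity theorem. Section 3 contains the counterexamples for arbitrary gauges. Sections 4 and 5 treat planar and polynomial problems, respectively, and Section 6 closes the paper.

**Notation** We use the following conventions:

- $\|\cdot\|$ is the Euclidean norm, $\mathcal B[x,\epsilon]$ is a closed ball, and $s_+=\max\{s,0\}$;
- $\delta_g(x)$ is the distance from $x$ to the zero set of the function $g$;
- $\zeta(s)=e^{-1/s}$ for $s>0$ and $\zeta(s)=0$ for $s\le0$;
- $C$ is a positive constant that may change from line to line;
- the constraints of (1) are called *convex* if each $c_i$ is convex and each $h_j$ is affine.

# 2 The two-sided sequential condition

We first recall the conditions of [14].

**Definition 2.1** (DCAKKT and DICAKKT)**.** *A feasible point $x^*$ of (1) satisfies DCAKKT if there are $x^k\to x^*$, $\mu^k\in\mathbb R^p_+$, $\lambda^k\in\mathbb R^q$ and positive numbers $\epsilon_k\downarrow0$ such that*

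$$
\nabla f(x^k)+\sum_i\mu_i^k\nabla c_i(x^k)+\sum_j\lambda_j^k\nabla h_j(x^k)\to0, \tag{2}
$$

$$
\begin{aligned}
&\mu_i^k=0&&\text{if } c_i<0\text{ throughout }\mathcal B[x^k,\epsilon_k],\\
&\lambda_j^kh_j(x^k)\ge0&&\text{if } h_j\text{ has no zero in }\mathcal B[x^k,\epsilon_k],
\end{aligned} \tag{3}
$$

$$
\epsilon_k\|(\mu^k,\lambda^k)\|\to0. \tag{4}
$$

*It satisfies DICAKKT if, in addition, $\mu_i^kc_i(x^k)\to0$ and $\lambda_j^kh_j(x^k)\to0$ for all $i,j$.*

Two immediate attempts at a two-sided version fail for elementary reasons.

**Example 2.1** (Two naive versions)**.** For $\min x$ subject to $x^2\le0$, relation (2) gives $\mu^k|x^k|\to1/2$. Thus the product of the multiplier and the distance need not vanish. This is an effect of scaling, which disappears if $\mu_i$ is replaced by $\|\mu_i\nabla c_i\|$.

For $\min x_1$ subject to $x_1^2-x_2\le0$ and $x_2\le0$, relation (2) gives $\mu_1^k|x_1^k|\to1/2$, while $\|\nabla c_1\|\ge1$. So the distance to the whole feasible set cannot be used, even after this replacement.

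The next definition avoids both obstructions. A *gauge* is a nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero.

**Definition 2.2** (TDCAKKT)**.** *A feasible point $x^*$ satisfies TDCAKKT with gauge $\gamma$ if the sequences in (2)–(4) can be chosen so that*

$$
\|\mu_i^k\nabla c_i(x^k)\|\,\gamma\big(\delta_{c_i}(x^k)\big)\to0,\qquad
\|\lambda_j^k\nabla h_j(x^k)\|\,\gamma\big(\delta_{h_j}(x^k)\big)\to0 \tag{5}
$$

*for every $i$ with $c_i(x^*)=0$ and every $j$. If $\gamma(t)=t^a$ with $a>0$, we speak of TDCAKKT with exponent $a$.*

Smaller gauges, and hence larger exponents, give weaker conditions. Exponent one matches DCAKKT. Indeed, if $c_i(x^k)\le0$ and $\mu_i^k>0$, then (3) gives $\delta_{c_i}(x^k)\le\epsilon_k$, and (4) controls the corresponding product in (5).

In the proofs of necessity we take $x^*=0$ and $f(0)=0$, and we put $v=-\nabla f(0)$. We list the active $c_i$ and all the functions $\pm h_j$ as $g_1,\dots,g_m$. Near the origin, the feasible set is then given by $g_i\le0$. A pair $(x,\nu)\in\mathbb R^n\times\mathbb R^m_+$ is called *exterior* if $\nu_i=0$ whenever $g_i(x)\le0$.

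**Lemma 2.1.** *The origin satisfies TDCAKKT with exponent $a$ in each of the following cases.*

*(a) For every $\eta>0$ there is an exterior pair with*

$$
\|x\|\le\eta,\qquad \Big\|\sum_i\nu_i\nabla g_i(x)-v\Big\|\le\eta,\qquad \nu_i\|\nabla g_i(x)\|\,\delta_{g_i}(x)^a\le\eta\quad\text{for all } i.
$$

*(b) Either $v=0$, or there are $i$ and $x^k\to0$ with $g_i(x^k)>0$, $\nabla g_i(x^k)\neq0$ and $\nabla g_i(x^k)/\|\nabla g_i(x^k)\|\to v/\|v\|$.*

*(c) The origin is a local minimizer and, for every $i$ and every $\kappa>0$, there is $C$ such that*

$$
\|\nabla g_i(x)\|\,\delta_{g_i}(x)^a\le C g_i(x) \tag{6}
$$

*for all $x$ near the origin with $g_i(x)>0$ and $v^Tx\ge\kappa\|x\|$.*

*Proof.* (a) Take $\eta=1/k$. Give the inactive constraints zero multipliers, and let $\lambda_j^k$ be the difference of the multipliers of $h_j$ and $-h_j$. Then (2) and (5) hold. Since the pairs are exterior, (3) holds for any radii, which we choose to satisfy (4).

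(b) Apply (a) with zero multipliers, or with the single multiplier $\|v\|/\|\nabla g_i(x^k)\|$, using $\delta_{g_i}(x)\le\|x\|$.

(c) We use the classical penalty argument with a conical term. Let $B$ be a closed ball around the origin in which $f\ge0$ whenever all $g_i\le0$. Given $\eta>0$, let $x^k$ minimize

$$
f(x)+\frac\eta2\|x\|+\frac k2\sum_i g_i(x)_+^2
$$

over $B$. The minimum is nonpositive. Hence every limit point $\bar x$ satisfies all $g_i\le0$ and $f(\bar x)+\frac\eta2\|\bar x\|\le0$, so $x^k\to0$.

Put $\nu_i^k=kg_i(x^k)_+$. Then $\sum_i\nu_i^kg_i(x^k)\le-2f(x^k)\to0$. For large $k$, first-order optimality gives $\|\nabla f(x^k)+\sum_i\nu_i^k\nabla g_i(x^k)\|\le\eta/2$. Also, $f(x^k)\le-\frac\eta2\|x^k\|$ gives $v^Tx^k\ge\frac\eta4\|x^k\|$. By (6), the pair $(x^k,\nu^k)$ meets the requirements of (a) for large $k$. □

The next result shows that one arbitrary constraint can be tolerated.

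**Theorem 2.1.** *Let $x^*$ be a local minimizer of (1). Suppose that every equality or active inequality constraint function $g$, with at most one exception, satisfies*

$$
\|\nabla g(x)\|\,\delta_g(x)\le C|g(x)|\quad\text{near } x^*. \tag{7}
$$

*Then $x^*$ satisfies TDCAKKT with exponent one.*

*Proof.* If there is no exception, apply Lemma 2.1(c). Otherwise, let $g_0$ be the exceptional function. Put $\Psi=\frac12(g_0)_+^2$ for an inequality and $\Psi=\frac12g_0^2$ for an equality. Set

$$
P_k(x)=f(x)+\tfrac12\|x\|^2+\tfrac k2\sum_i g_i(x)_+^2,
$$

where the sum omits the exceptional constraint. Let $x^{k,l}$ minimize $P_k+l\Psi$ over the ball $B$ above.

For fixed $k$, a subsequence of $x^{k,l}$ converges, as $l\to\infty$, to a point $y^k$ with $\Psi(y^k)=0$ and $P_k(y^k)\le0$. As before, $y^k\to0$ and $kg_i(y^k)_+^2\to0$.

Fix a large $k$. For large $l$ in the subsequence, $\nabla P_k+l\nabla\Psi=0$ at $x^{k,l}$, and this equation defines an exterior pair. Its exceptional term $l\nabla\Psi=-\nabla P_k$ is bounded in $l$. When that term is nonzero, the segment from $x^{k,l}$ to $y^k$ meets the zero set of $g_0$. Therefore

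$$
\|l\nabla\Psi(x^{k,l})\|\,\delta_{g_0}(x^{k,l})\to0\quad\text{as } l\to\infty.
$$

By (7), the other products are at most $Ckg_i(x^{k,l})_+^2$. Choosing first $k$ and then $l$ large, we obtain Lemma 2.1(a). □

Inequality (7) covers many degenerate constraints used in practice, including complementarity products of regular functions.

**Proposition 2.1.** *Let $g(x^*)=0$. Then (7) holds if $g$ is quadratic, or if $g$ is a product of one or more $C^1$ functions whose gradients are nonzero at $x^*$.*

*Proof.* Near a zero where $\nabla\varphi\ne0$, moving parallel to that gradient gives $\delta_\varphi\le C|\varphi|$. For a product $g$, it follows that $\delta_g\le C|\varphi|$ near $x^*$ for every factor $\varphi$; this is trivial if $\varphi(x^*)\neq0$. The product rule now gives (7).

A quadratic $g$ with $\nabla g(x^*)=0$ is a quadratic form in $x-x^*$. After discarding its kernel, its gradient is nonzero on the unit sphere. There $\delta_g\le C|g|$ by compactness, and (7) follows by homogeneity. □

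**Remark 2.1.** If (7) holds without exception, every DICAKKT sequence satisfies (5) with exponent one. In that case, by [14, Theorem 3.2] and under its Kurdyka-Łojasiewicz hypothesis, a feasible limit point of the safeguarded augmented Lagrangian method satisfies TDCAKKT with exponent one.

# 3 No gauge makes TDCAKKT a necessary condition

All our counterexamples have a linear objective, two inequality constraints and a minimizer at the origin. Their analysis uses only stationarity. We call $(x^k,\mu^k)$ a *stationary sequence* if $x^k\to0$, $\mu^k\ge0$ and (2) holds, and we write

$$
F_i^k=\|\mu_i^k\nabla c_i(x^k)\|,\qquad \delta_i^k=\delta_{c_i}(x^k).
$$

The first construction uses two constraints with narrow valleys on opposite sides of a plane. Both constraints are needed for stationarity, but every point is on the steep wall of at least one valley.

**Lemma 3.1.** *Let $Q(z,u)$ and $\phi(s)$ be $C^1$ functions that vanish at the origin and are positive elsewhere. Suppose that $\phi$ is even and that*

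$$
|\partial_uQ|\le4|\partial_zQ|\quad\text{whenever } z\le0\le u. \tag{8}
$$

*Then the origin is the only feasible point of*

$$
\min_{x\in\mathbb R^3}\ x_1+x_2\quad\text{s.t.}\quad Q(x_3,\phi(x_1))\le0,\quad Q(-x_3,\phi(x_2))\le0. \tag{9}
$$

*For every stationary sequence and every large $k$, there is $i\in\{1,2\}$ such that $s_k=|x_i^k|$ satisfies*

$$
\delta_i^k\ge s_k>0\qquad\text{and}\qquad F_i^k\,|\phi'(s_k)|\ge1/8.
$$

*Proof.* The function $c_i$ is nonnegative, and its zero set is $\{x_i=x_3=0\}$. This proves the first claim and gives $\delta_i^k\ge|x_i^k|$.

Suppose that $x_3^k\le0$. For large $k$, the first component of (2) gives $\mu_1^k|\partial_uQ|\,|\phi'(x_1^k)|\ge1/2$, with the derivative of $Q$ taken at $(x_3^k,\phi(x_1^k))$. In particular, $x_1^k\ne0$. By (8),

$$
F_1^k\ge\mu_1^k|\partial_zQ|\ge\tfrac14\mu_1^k|\partial_uQ|,
$$

so $i=1$ works. If $x_3^k\ge0$, the same argument works with $i=2$. □

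**Example 3.1** (Exponent one fails for quartic constraints)**.** Take $Q=(z-u)^2+u^2$ and $\phi(s)=s^2$. For $z\le0\le u$ we have $|\partial_uQ|=2|z|+4u$ and $|\partial_zQ|=2|z|+2u$, so (8) holds. Every stationary sequence of

$$
\min\ x_1+x_2\quad\text{s.t.}\quad (x_3-x_1^2)^2+x_1^4\le0,\quad (x_3+x_2^2)^2+x_2^4\le0
$$

therefore has $\max_iF_i^k\delta_i^k\ge1/16$ for large $k$. The origin is nevertheless a DICAKKT point, by [14, Theorem 2.1].

A different choice of $Q$ makes the problem convex.

**Theorem 3.1.** *(a) For every gauge $\gamma$, there is a problem (9) with convex $C^\infty$ constraints for which every stationary sequence satisfies $\max_iF_i^k\gamma(\delta_i^k)\to\infty$.*

*(b) For every even $N\ge2$, there is a problem (9) with convex polynomial constraints of degree $4N$ whose minimizer violates TDCAKKT with every exponent $a\le N-1$.*

*Proof.* Let $Q(z,u)=\varrho^4-zu^3$, where $\varrho=(z^2+u^2)^{1/2}$. This form is positive off the origin. The Hessian of $\varrho^4$ is at least $4\varrho^2I$. The Hessian of $zu^3$ has eigenvalues $3u(z\pm\varrho)$, of modulus at most

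$$
3\varrho^2\max_{\psi}\,\sin\psi\,(1+\cos\psi)=\tfrac{9\sqrt3}{4}\varrho^2\le4\varrho^2.
$$

Hence $Q$ is convex. Moreover, $\partial_uQ=u(4z^2-3zu+4u^2)\ge0$ for $u\ge0$. The constraints in (9) are therefore convex whenever $\phi\ge0$ is convex.

For $z\le0\le u$,

$$
|\partial_zQ|=4|z|^3+4|z|u^2+u^3,\qquad \partial_uQ=4z^2u+3|z|u^2+4u^3.
$$

Since $4z^2u\le2|z|^3+2|z|u^2$, inequality (8) holds.

For (b), take $\phi(s)=s^N$. Lemma 3.1 gives $\max_iF_i^k(\delta_i^k)^{N-1}\ge1/(8N)$ for large $k$.

For (a), define $\phi$ by $\phi(0)=\phi'(0)=0$ and

$$
\phi''(s)=\sum_{j\ge1}2^{-j}\gamma(1/j)\,\zeta(s^2-j^{-2}).
$$

The series and all its derivatives converge locally uniformly, and $0<\phi''(s)\le\gamma(|s|)$ for $s\neq0$. Thus $\phi$ is even, convex and $C^\infty$, with $0<\phi'(s)\le s\gamma(s)$ for $s>0$. Lemma 3.1 gives $\max_iF_i^k\gamma(\delta_i^k)\ge1/(8s_k)\to\infty$. □

In the plane we use another mechanism. The two constraints share their level curves, except on strips where the curves meet at extremely small angles. Compressing the curves before such a strip, and expanding them afterwards, magnifies the effect of these angles.

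**Theorem 3.2.** *For every gauge $\gamma$, there are $c_1,c_2\in C^\infty(\mathbb R^2)$ such that the origin is the unique minimizer of $f(x,y)=-x$ subject to $c_1\le0$, $c_2\le0$, and every stationary sequence satisfies $\max_iF_i^k\gamma(\delta_i^k)\to\infty$.*

*Proof.* For $l\ge1$, put $r_l=8^{-l}$ and choose $0<\eta_l\le\min\{1/8,\ \gamma(r_{l+1}/2)/l\}$.

*Step 1: two families of curves.* Fix smooth functions $\chi,\omega:\mathbb R\to[0,1]$ with $|\chi'|,|\omega'|\le2$. Let $\chi$ be nondecreasing, equal to $0$ near $(-\infty,0]$ and to $1$ near $[1,\infty)$. Let $\omega=1$ on $[-1,1]$ and $\omega=0$ outside $[-2,2]$. The maps

$$
T_l^\pm(y)=y\pm2\eta_lr_l\,\omega(y/r_l)
$$

are increasing diffeomorphisms of $\mathbb R$. Choose also smooth increasing diffeomorphisms $S_l$ as follows:

- for even $l$, $S_l$ is the identity outside $[0,2r_l]$, and $S_l(r_l)=\eta_lr_l$;
- for odd $l$, $S_l$ is the identity outside $[-2r_l,0]$, and $S_l(-r_l)=-\eta_lr_l$.

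An increasing diffeomorphism $T$ foliates the strip $s-r_l\le x\le s$ by the curves

$$
x\mapsto y+\chi\big((s-x)/r_l\big)\,(T(y)-y),\qquad y\in\mathbb R.
$$

Followed from right to left, they lead from height $y$ to height $T(y)$.

Use $S_l$ on $3r_l\le x\le4r_l$, use $T_l^\pm$ on the *middle strip* $2r_l\le x\le3r_l$, and use $S_l^{-1}$ on $r_l\le x\le2r_l$. These three strips form *block* $l$. Outside the blocks, use horizontal lines. This gives two smooth foliations of the half-plane $x>0$, labelled $+$ and $-$.

Extend their slopes $\theta_\pm$ by zero to $x\le0$. The slopes vanish outside the boxes $[r_l,4r_l]\times[-2r_l,2r_l]$, and

$$
|\theta_\pm|\le8,\qquad \theta_+=\theta_-\ \text{ off the middle strips},\qquad |\theta_\pm|\le4\eta_l\ \text{ on middle strip } l. \tag{10}
$$

*Step 2: the constraints.* For $x>0$, let $u_\pm(x,y)$ be the limiting height of the $\pm$ curve through $(x,y)$ as its abscissa decreases to zero. For $x\le0$, put $u_\pm=y$. The bounded slopes make this limit uniform, so $u_\pm$ is continuous on $\mathbb R^2$.

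A curve with nonzero limiting height misses all sufficiently small boxes, and so do its neighbors. Hence $u_\pm$ is smooth where it is nonzero, and there $\nabla u_\pm$ is a positive multiple of $(-\theta_\pm,1)$. Following a standard smoothing device, define

$$
c_1=\sum_{j\ge1}\tau_j\,\zeta(u_+-1/j),\qquad c_2=\sum_{j\ge1}\tau_j\,\zeta(-u_--1/j).
$$

Each term is $C^\infty$ on $\mathbb R^2$. Choose $\tau_j>0$ so that the $j$-th terms have $C^j$ norm at most $2^{-j}$ on $\mathcal B[0,j]$. Then $c_1$ and $c_2$ are nonnegative $C^\infty$ functions, with zero sets $Z_1=\{u_+\le0\}$ and $Z_2=\{u_-\ge0\}$. Their gradients are nonnegative multiples of $(-\theta_+,1)$ and $(\theta_-,-1)$, respectively.

*Step 3: the zero sets.* Crossing block $l$ transforms heights by $R_l^\pm=S_l^{-1}\circ T_l^\pm\circ S_l$. These maps are increasing, and $R_l^+(y)\ge y\ge R_l^-(y)$. For odd $l$ we have $T_l^+(S_l(-r_l))=\eta_lr_l$, so $R_l^+(-r_l)>0$. Consequently, a $+$ curve that enters an odd block $l$ at height at least $-r_l$ has positive limiting height.

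A $+$ curve never descends in a middle strip, and the line $y=0$ is a curve of the foliation outside those strips. Thus $u_+>0$ whenever $x>0$ and $y\ge0$.

In an even block $l$, the line $y=-r_{l+1}$ is also a curve of the foliation outside the middle strip. A $+$ curve starting on or above it in that block enters the odd block $l+1$ at height at least $-r_{l+1}$, so again $u_+>0$.

The symmetric statements hold for the $-$ curves. We obtain

$$
\begin{array}{lll}
\text{for } x>0: & Z_1\subset\{y<0\}, & Z_2\subset\{y>0\};\\
\text{in an even block } l: & Z_1\subset\{y<-r_{l+1}\};\\
\text{in an odd block } l: & Z_2\subset\{y>r_{l+1}\}.
\end{array}
$$

The feasible set is therefore $\{x\le0,\ y=0\}$, and the origin is the unique minimizer. A disc of radius $r_{l+1}/2$ centered in middle strip $l$ lies in block $l$, so it cannot meet both zero sets. Hence

$$
\max\{\delta_{c_1},\delta_{c_2}\}\ge r_{l+1}/2\quad\text{on middle strip } l. \tag{11}
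$$

*Step 4: stationary sequences.* Write $\mu_1^k\nabla c_1=b_1^k(-\theta_+,1)$ and $\mu_2^k\nabla c_2=b_2^k(\theta_-,-1)$, with $b_i^k\ge0$. Relation (2) says that $b_1^k-b_2^k\to0$ and $b_2^k\theta_--b_1^k\theta_+\to1$. Since the slopes are bounded, $b_i^k(\theta_--\theta_+)\to1$ for both $i$.

By (10), the iterates eventually lie in middle strips, with indices $l_k\to\infty$, and $F_i^k\ge b_i^k\ge1/(16\eta_{l_k})$ for both $i$. Now (11) and the choice of $\eta_l$ give $\max_iF_i^k\gamma(\delta_i^k)\ge l_k/16\to\infty$. □

**Remark 3.1.** These statements concern all stationary sequences, so the obstruction does not depend on an algorithm. Since (9) has only one feasible point, no method can guarantee TDCAKKT with a prescribed gauge at a feasible limit point of every smooth convex problem in $\mathbb R^3$.

# 4 Exponent one suffices for convex or definable constraints in the plane

The example of Theorem 3.2 is neither convex nor analytic, and the next result shows that it could not be.

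We use standard properties of o-minimal structures over the real field [7]. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable families of nonempty sets admit definable selections. Definable functions of one variable are piecewise $C^1$, and derivatives of definable functions are definable. Semialgebraic functions, and analytic functions restricted to compact balls, are definable in such a structure.

**Theorem 4.1.** *Let $n\le2$ and let $x^*$ be a local minimizer of (1). Suppose that the constraints are convex, or that their restrictions to a ball around $x^*$ are definable in one o-minimal structure. Then $x^*$ satisfies TDCAKKT with exponent one.*

*Proof.* Adding a dummy variable if necessary, let $n=2$, with coordinates $(x,y)$. Suppose that the conclusion fails. By Lemma 2.1(b), $v\neq0$, and we may rotate the coordinates and rescale $f$ so that $v=(1,0)$. By the same lemma, there is $A>0$ such that, near the origin,

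$$
\partial_xg_i\le A|\partial_yg_i|\quad\text{wherever } g_i>0. \tag{12}
$$

Below, "small $x$" means every sufficiently small $x>0$. Put $I_x=\{x\}\times[-2Ax,2Ax]$. For small $x$ we have $f<0$ on $I_x$, so every point of $I_x$ violates a constraint.

We need one monotonicity fact in each case.

- (C) In the convex case, $\nabla g_i(P)^TP\ge g_i(P)>0$ whenever $g_i(P)>0$.
- (D) In the definable case, suppose that $g_i>0$ along a definable curve $(x,y(x))\in I_x$. Then $g_i(x,y(x))$ has positive derivative for small $x$. Indeed, this derivative eventually has constant sign, and the function tends to zero as $x\downarrow0$.

*Step 1: vertical derivatives.* For small $x$, at each $P\in I_x$ with $g_i(P)>0$, the derivative $\partial_yg_i(P)$ is nonzero. It is positive if $P$ is the top endpoint and negative if $P$ is the bottom endpoint.

Otherwise, (12) gives $\partial_xg_i+s\,\partial_yg_i\le0$ at $P$. This holds for every $s$ if $\partial_yg_i(P)=0$, and for the slope $s=\pm2A$ of the corresponding edge if the sign is wrong at an endpoint. This contradicts (C). In the definable case, failure for arbitrarily small $x$ would give failure along a definable curve, contradicting (D).

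*Step 2: a gap between two constraints.* The segment $I_x$ is covered by the relatively open sets

$$
\bigcup_i\{g_i>0,\ \partial_yg_i>0\}\qquad\text{and}\qquad\bigcup_i\{g_i>0,\ \partial_yg_i<0\}.
$$

Both are nonempty by Step 1, so they meet. Some fixed pair of constraints, say $g_1$ for the first set and $g_2$ for the second, gives a common point for arbitrarily small $x$. Define

$$
\beta(x)=\max\{y:(x,y)\in I_x,\ g_1(x,y)\le0\},\qquad \alpha(x)=\min\{y:(x,y)\in I_x,\ g_2(x,y)\le0\}.
$$

By Step 1, $\partial_yg_1>0$ on the component of $I_x\cap\{g_1>0\}$ containing the common point. This component therefore reaches the top endpoint and excludes the bottom one. The reverse holds for $g_2$. For these values of $x$, we thus have $w:=\alpha-\beta>0$, $g_1(x,\beta)=g_2(x,\alpha)=0$, and

$$
g_1>0,\quad g_2>0,\quad \partial_yg_1>0>\partial_yg_2\qquad\text{for }\beta(x)<y<\alpha(x). \tag{13}
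$$

These properties hold for all small $x$. In the definable case, this is because the set of such $x$ is definable. In the convex case, $\beta$ is concave and $\alpha$ is convex on an interval $(0,x_1]$, and both tend to zero at zero. Hence $w(x)/x$ is nondecreasing, so $w>0$ on that interval. The other properties follow from continuity and convexity on vertical lines.

We call the region in (13) the *gap*.

*Step 3: the level curves are almost parallel.* In the gap, put $\theta_i=-\partial_xg_i/\partial_yg_i$. The gradients of $g_1$ and $g_2$ are positive multiples of $(-\theta_1,1)$ and $(\theta_2,-1)$. By (12), $\theta_1\ge-A$ and $\theta_2\le A$. Where $\theta_2>\theta_1$, the identity

$$
v=\frac{(-\theta_1,1)+(\theta_2,-1)}{\theta_2-\theta_1}
$$

defines an exterior pair whose products in Lemma 2.1(a) are at most $\sqrt{1+A^2}\,w/(\theta_2-\theta_1)$. Since TDCAKKT fails, there is $K>0$ such that, in the gap and for small $x$,

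$$
\theta_2-\theta_1\le Kw(x). \tag{14}
$$

*Step 4: a family of curves in the gap.* We claim that there are $C^1$ functions $b$ and $e$, with $0<w\le Ce$, and a compact interval $J$ with nonempty interior, with the following property. For small $x$, uniformly in $\tau\in J$, the curve $y=b(x)+\tau e(x)$ lies in the gap and $g_2$ has positive derivative along it.

In the definable case, take $b=\beta$ and $e=w$. By (D), for each $\tau\in(0,1)$ the derivative is positive on an interval $(0,\xi(\tau))$. We may choose $\xi>0$ definable. It is then continuous, and so bounded away from zero, on a suitable $J$.

In the convex case, let $(x,y)$ be in the gap and let $0<x'<x$. Apply the gradient inequality at $(x,y)$ to the origin and to the points $(x',\beta(x'))$ and $(x',\alpha(x'))$. This gives

$$
\theta_1\le\min\Big\{\frac yx,\ \frac{y-\beta(x')}{x-x'}\Big\},\qquad
\theta_2\ge\max\Big\{\frac yx,\ \frac{y-\alpha(x')}{x-x'}\Big\}.
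$$

Use (14), let $y$ tend to either end of the gap, and then let $x'\uparrow x$. For almost every small $x$ we obtain

$$
\alpha'-\alpha/x\le Kw,\qquad \beta/x-\beta'\le Kw.
$$

Adding these inequalities gives $(\log(w/x))'\le2K$. As $w$ is locally Lipschitz, integration shows that $\lim_{x\downarrow0}w(x)/x>0$. Take $b=0$, $e(x)=x$, and $J$ strictly between the limits of $\beta/x$ and $\alpha/x$. The claim follows from (C) and $w\le4Ax$.

*Step 5: the contradiction.* Let $G(x,\tau)=g_1(x,b(x)+\tau e(x))$. The positive derivative of $g_2$ along these curves means that $b'+\tau e'<\theta_2$. By (14), for some constant $K'$,

$$
\partial_xG=(b'+\tau e'-\theta_1)\,\partial_yg_1\le Kw\,\partial_yg_1\le K'\partial_\tau G.
$$

For $\tau_0$ in the interior of $J$, the function $x\mapsto G(x,\tau_0-K'x)$ is therefore positive and nonincreasing for small $x$. But it tends to $g_1(0)=0$ as $x\downarrow0$, which is impossible. □

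**Remark 4.1.** No exponent below one works throughout the classes of Theorems 2.1 and 4.1. Consider $\min x_1$ subject to $x_1^N-x_2\le0$ and $x_2\le0$, with $N$ even. Along a stationary sequence, both $F_i^k$ have order $|x_1^k|^{1-N}$. Since $c_1+c_2=x_1^N$, we also have $|x_1^k|^N\le C\max_i\delta_i^k$. Every exponent $a\le1-1/N$ therefore fails.

# 5 Relating the exponent to the degree of polynomial constraints

Consider all problems (1) in $n$ variables with a $C^1$ objective and any number of polynomial constraints of degree at most $d$. Let $a(n,d)$ be the infimum of the exponents with which TDCAKKT holds at all their local minimizers. Define $a_{\rm cvx}(n,d)$ in the same way for convex polynomial constraints.

Theorems 2.1 and 4.1 give $a(n,d)\le1$ if $d\le2$ or $n\le2$. From dimension three on, the exponent grows with the degree.

**Theorem 5.1.** *Let $n\ge3$. Then*

$$
\Big(2\Big\lfloor\frac{d-2}4\Big\rfloor\Big)^{n-1}-1\ \le\ a(n,d)\ \le\ \frac{d(d-1)^{n-2}}2\qquad(d\ge6),
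$$

$$
2\Big\lfloor\frac d8\Big\rfloor-1\ \le\ a_{\rm cvx}(n,d)\ \le\ \frac d2\qquad(d\ge8).
$$

*Moreover, for every $d\ge2$, TDCAKKT holds at all local minimizers in each class with the exponent on the corresponding right-hand side.*

The upper bound rests on the next lemma. Its proof uses three facts about complex affine varieties [11], where the degree of a variety is the sum of the degrees of its irreducible components:

- the degree of an intersection is at most the product of the degrees;
- taking the closure of a linear image does not increase the degree;
- a proper subvariety of degree at most $D$ lies in the zero set of a nonzero polynomial of degree at most $D$.

**Lemma 5.1.** *Let $n,d\ge2$ and $D=d(d-1)^{n-2}$. Let $g(t,y)$ be a polynomial of degree at most $d$ on $\mathbb R\times\mathbb R^{n-1}$, with $g(0)=0$. Suppose that no point near the origin satisfies*

$$
t>0,\qquad g>0,\qquad \nabla_yg=0. \tag{15}
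$$

*Then, for every $\kappa>0$, there is $C$ such that $\delta_g(P)^D\le Cg(P)$ for all $P=(t,y)$ near the origin with $g(P)>0$ and $t\ge\kappa\|P\|$.*

*Proof.* We first bound critical values on coordinate subspaces. Let $J$ be a nonempty subset of $\{1,\dots,n-1\}$. The variety

$$
\{(t,y,s)\in\mathbb C^{n+1}:\ s=g(t,y),\ \ \partial_{y_j}g(t,y)=0\ \text{ for } j\notin J\}
$$

has degree at most $d(d-1)^{n-1-|J|}\le D$. Its projection to the coordinates $(t,y_J,s)$ is the set of critical values of $(t,y)\mapsto(t,y_J,g)$. By the algebraic Sard theorem, this set has proper Zariski closure. It therefore lies in the zero set of a nonzero polynomial of degree at most $D$.

Take a nonzero real or imaginary part of that polynomial, and write it as $s^e\big(R_J(t,y_J)+sS_J(t,y_J,s)\big)$ with $R_J\ne0$. At real points near the origin we obtain

$$
g>0\ \text{ and }\ \partial_{y_j}g=0\ \ (j\notin J)\quad\Longrightarrow\quad |R_J(t,y_J)|\le Cg(t,y). \tag{16}
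$$

Now take $P=(t,y)$ as in the statement, and put $\varrho=\delta_g(P)/\sqrt n$. Since $\delta_g(P)\le\|P\|$, we have $t\ge\kappa\varrho$. For each $J$ and each $\sigma\in\{-1,1\}^J$, consider the polynomial in $z\in\mathbb R^{n-1}$ given by

$$
R_{J,\sigma}(z)=R_J\big(t,(y_j+\varrho\sigma_jz_j)_{j\in J}\big).
$$

View $R_J$ as a polynomial in $y_J$, and choose a monomial of maximal total degree $b$. Its coefficient $\pi(t)$ is a nonzero polynomial of degree at most $D-b$. The corresponding coefficient of $R_{J,\sigma}$ is $\pm\pi(t)\varrho^b$. For small $t>0$, its modulus is at least $t^{D-b}\varrho^b/C$. Thus every $R_{J,\sigma}$ has coefficient norm at least $\varrho^D/C$.

For a fixed number of polynomials $H_l$ of degree at most $D$ and coefficient norm one, the quantity

$$
\max_{z\in[1/2,1]^{n-1}}\ \min_l|H_l(z)|
$$

is positive and depends continuously on the coefficients. By compactness, it has a positive lower bound. Hence there is $z\in[1/2,1]^{n-1}$ such that

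$$
|R_{J,\sigma}(z)|\ge\varrho^D/C\quad\text{for all } J\text{ and }\sigma, \tag{17}
$$

with $C$ independent of $P$.

The box $\{t\}\times\prod_j[y_j-\varrho z_j,\ y_j+\varrho z_j]$ lies at distance less than $\delta_g(P)$ from $P$ at all its points, so $g>0$ on it. Let $P'$ minimize $g$ over the box, and let $J$ be the set of $y$-coordinates of $P'$ that are at a bound. Then $\partial_{y_j}g(P')=0$ for $j\notin J$. The set $J$ is nonempty because (15) is excluded. Relations (16) and (17) give $g(P)\ge g(P')\ge\varrho^D/C$. □

For the lower bound, we again separate two valleys, and use a chain of powers to make their separation very small.

**Proposition 5.1.** *Let $n\ge3$, let $N\ge2$ be even, and put $M=N^{n-1}$. There is a problem in $\mathbb R^n$ with a linear objective and two polynomial inequalities of degree $2N+2$, whose only feasible point is the origin, such that every stationary sequence satisfies*

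$$
\liminf_k\ \max_iF_i^k(\delta_i^k)^{M-1}>0.
$$

*Proof.* Use variables $(\xi,w)\in\mathbb R^2\times\mathbb R^{n-2}$, and set

$$
r=\|\xi\|,\qquad z_1=w_1-r^N,\qquad z_j=w_j-w_{j-1}^N\ \ (2\le j\le n-2),\qquad W=w_{n-2}^N.
$$

Put $\sigma=1/(2M+2)$, $b_1=(\sqrt{1-\sigma^2},\sigma)$, $b_2=(\sqrt{1-\sigma^2},-\sigma)$ and $\ell_i=b_i^T\xi$. Fix a unit vector $e\in\mathbb R^{n-2}$, and let $y_1=z-We$ and $y_2=z+We$. The problem is

$$
\min\ \xi_2\quad\text{s.t.}\quad c_i=\|y_i\|^2+\ell_i^2W^2\le0,\quad i=1,2.
$$

When $z=0$, we have $W=r^M$. A feasible point has $z=0$ and $W=0$, so it is the origin. Likewise, $c_i=W=0$ forces $\xi=0$. Hence $\ell_i$ vanishes on the whole zero set of $c_i$, and

$$
\max_i\delta_{c_i}\ge\max_i|\ell_i|\ge\sigma r. \tag{18}
$$

Take a stationary sequence, and drop the index $k$. It suffices to prove that

$$
\liminf\ r^{M-1}\max\{F_1,F_2\}>0. \tag{19}
$$

Indeed, (2) keeps $|F_1-F_2|$ bounded, so (19) also holds with the minimum in place of the maximum. The result then follows from (18).

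The map $(\xi,w)\mapsto(\xi,z)$ is a polynomial automorphism whose Jacobian at the origin is the identity. It preserves (2) and changes the norms of gradients by factors tending to one. We may therefore prove (19) in the variables $(\xi,z)$. In these variables, $W$ is a polynomial with $W(\xi,0)=r^M$ and $\nabla W(0)=0$. Thus

$$
W=r^M+o(\|z\|),\qquad \nabla_\xi W=Mr^{M-2}\xi+O(\|z\|),\qquad \nabla_zW=o(1). \tag{20}
$$

Suppose that $r^{M-1}F_i\to0$ for both $i$ along a subsequence. Both constraint gradients vanish at the origin, so the iterates are eventually nonzero. After a further extraction, one of two cases holds throughout.

*Case 1: $\|z\|\ge4r^M$.* Here $z\neq0$, and (20) eventually gives $|W|\le\|z\|/3$. Consequently,

$$
\nabla c_i=(0,2y_i)+o(\|z\|),\qquad y_i^Tz\ge\tfrac23\|z\|^2.
$$

Multiplying (2) by $(0,z/\|z\|)$ yields $(\mu_1+\mu_2)\|z\|\to0$. Then $\mu_i\nabla c_i\to0$ for both $i$, which contradicts (2).

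*Case 2: $\|z\|<4r^M$.* Here $r>0$ and $W=r^M(1+o(1))$. Differentiation gives $\nabla_zc_i=2y_i+o(\|y_i\|)+o(\ell_i^2W)$, and hence

$$
\|y_i\|\le\|\nabla_zc_i\|+o(\ell_i^2W). \tag{21}
$$

Also,

$$
\nabla_\xi c_i=O(r^{M-1}\|y_i\|)+2\ell_iW\,(Wb_i+\ell_i\nabla_\xi W).
$$

Put $u_i=b_i+M\ell_i\xi/r^2$, so that $b_i^Tu_i\ge1$ and $\|u_i\|\le M+1$. Using (20), (21) and $|\ell_i|\le r$, we get

$$
\nabla_\xi c_i=O\big(r^{M-1}\|\nabla_zc_i\|\big)+2\ell_iWr^M\big(u_i+o(1)\big). \tag{22}
$$

Since $\|y_1-y_2\|=2W$, some fixed index $j$ satisfies $\|y_j\|\ge W$ along a subsequence. By (21), eventually $W\le2\|\nabla_zc_j\|$. Then (22) gives $\mu_j\nabla_\xi c_j=O(r^{M-1}F_j)\to0$.

For the other index $i$, relations (2) and (22) now give

$$
\tau\,(u_i+o(1))\to(0,-1),\qquad\text{where }\tau=2\mu_i\ell_iWr^M.
$$

Taking norms, we find $\liminf|\tau|\ge1/(M+1)=2\sigma$. Taking inner products with $b_i$, we find $\limsup|\tau|\le\sigma$. This contradiction proves (19). □

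*Proof of Theorem 5.1.* The first lower bound is Proposition 5.1 with $N=2\lfloor(d-2)/4\rfloor$. The second is Theorem 3.1(b) with $N=2\lfloor d/8\rfloor$, after adding dummy variables.

For the upper bounds, we begin with the argument behind Glaeser's inequality [8]. Let $g$ be a polynomial with $g(0)=0$, let $x$ be near the origin with $g(x)>0$, and let $a\ge1$. Put $s=\delta_g(x)^a\le\delta_g(x)$. Since $g\ge0$ on $\mathcal B[x,s]$, Taylor's formula in the direction $-\nabla g(x)$ gives

$$
\|\nabla g(x)\|\,\delta_g(x)^a\le g(x)+C\delta_g(x)^{2a}.
$$

To apply Lemma 2.1(c), it is therefore enough to prove $\delta_{g_i}^{2a}\le Cg_i$ at the points specified there.

Consider general polynomial constraints. We may assume that Lemma 2.1(b) does not apply, and choose coordinates $(t,y)$ and a scaling of $f$ with $v=(1,0,\dots,0)$. Suppose that, for some $g=g_i$, points satisfying (15) accumulate at the origin. The curve selection lemma [7] gives a semialgebraic curve of such points issuing from the origin.

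Along this curve, both $t$ and $g$ are positive and tend to zero, so both have positive derivative near its start. Since $\nabla_yg=0$ there, the chain rule gives $\partial_tg>0$. Thus $\nabla g$ is a positive multiple of $v$ along the curve, and Lemma 2.1(b) applies after all. Hence every $g_i$ satisfies the hypothesis of Lemma 5.1, which gives the exponent $a=D/2\ge1$.

For convex constraints, we need the elementary bound $\delta_g^d\le Cg$ at points near the origin where $g>0$. It is clear if $\nabla g(0)\neq0$. Otherwise $g\ge0$. Its zero set $Z$ is convex and, because $g$ is a polynomial, contains the line through any two of its points. So $Z$ is a subspace, and convexity makes $g$ invariant under translations in $Z$.

For a unit vector $u\in Z^\perp$, the polynomial $\pi(s)=g(su)$ is nonnegative and nondecreasing for $s\ge0$. Let $0<s\le1$. By the equivalence of norms on polynomials of degree at most $d$, the $j$-th coefficient of $\pi$ has modulus at most $Cs^{-j}\pi(s)$. Hence $g(u)\le Cs^{-d}g(su)$. Since $g$ has a positive minimum on the unit sphere of $Z^\perp$, the required bound follows and gives $a=d/2$. □

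Table 1 collects the results.

| Constraints | Dimension | TDCAKKT at local minimizers |
|---|---|---|
| All but one quadratic or with nonzero gradient | any $n$ | holds with exponent $1$ |
| Convex or definable | $n\le2$ | holds with exponent $1$ |
| Convex polynomials of degree at most $d$, $d\ge8$ | $n\ge3$ | critical exponent of order $d$ |
| Polynomials of degree at most $d$, $d\ge6$ | fixed $n\ge3$ | critical exponent of order $d^{n-1}$ |
| Convex and $C^\infty$ | $n\ge3$ | each gauge fails for some problem |
| $C^\infty$ | $n\ge2$ | each gauge fails for some problem |

Table 1: How far domain complementarity extends to violated constraints.

# 6 Final remarks

The asymmetry of DCAKKT cannot be removed in the generality of [14]. Complementarity in the image space can be required on both sides of every constraint. In the domain, no problem-independent gauge is available on the violated side, even for smooth convex problems. A stopping criterion based on (5) with a fixed gauge can therefore reject every approximation near a solution, unless the constraints have additional structure.

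Two questions remain open here. For fixed $n$, the bounds on $a(n,d)$ differ by a factor tending to $2^{n-2}$ as $d\to\infty$, so we determine the order of growth but not the leading constant. Also, exponent one always suffices for quadratic constraints and can fail for quartic ones, and we do not know whether it suffices for cubic constraints.

# References

[1] Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**(5), 627–641 (2011)

[2] Andreani, R., Haeser, G., Mito, L.M., Ramos, A., Secchin, L.D.: On the best achievable quality of limit points of augmented Lagrangian schemes. Numerical Algorithms (2021). DOI 10.1007/s11075-021-01212-8

[3] Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM Journal on Optimization **20**(6), 3533–3554 (2010)

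[4] Andreani, R., Ramos, A., Ribeiro, A.A., Secchin, L.D., Velazco, A.R.: On the convergence of augmented Lagrangian strategies for nonlinear programming. IMA Journal of Numerical Analysis (2021). DOI 10.1093/imanum/drab021

[5] Bertsekas, D.P., Ozdaglar, A.E.: Pseudonormality and a Lagrange multiplier theory for constrained optimization. Journal of Optimization Theory and Applications **114**, 287–343 (2002)

[6] Borwein, J.M., Treiman, J.S., Zhu, Q.J.: Necessary conditions for constrained optimization problems with semicontinuous and continuous data. Transactions of the American Mathematical Society **350**, 2409–2429 (1998)

[7] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Mathematical Journal **84**, 497–540 (1996)

[8] Glaeser, G.: Racine carrée d'une fonction différentiable. Annales de l'Institut Fourier **13**(2), 203–210 (1963)

[9] Gwoździewicz, J.: The Łojasiewicz exponent of an analytic function at an isolated zero. Commentarii Mathematici Helvetici **74**, 364–375 (1999)

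[10] Haeser, G., Schuverdt, M.L.: On approximate KKT condition and its extension to continuous variational inequalities. Journal of Optimization Theory and Applications **149**(3), 528–539 (2011)

[11] Heintz, J.: Definability and fast quantifier elimination in algebraically closed fields. Theoretical Computer Science **24**, 239–277 (1983)

[12] Helou, E.S., Santos, S.A., Simões, L.E.A.: A new sequential optimality condition for constrained nonsmooth optimization. SIAM Journal on Optimization **30**(2), 1610–1637 (2020)

[13] Kollár, J.: An effective Łojasiewicz inequality for real polynomials. Periodica Mathematica Hungarica **38**, 213–221 (1999). arXiv:math/9904161

[14] Prado, R.W., Santos, S.A., Simões, L.E.A.: A novel sequential optimality condition for smooth constrained optimization and algorithmic consequences. Preprint, Optimization Online, version of March 31, 2022

[15] Prado, R.W., Santos, S.A., Simões, L.E.A.: On the fulfillment of the complementary approximate Karush-Kuhn-Tucker conditions and algorithmic applications. Journal of Optimization Theory and Applications **197**(2), 705–736 (2023)
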